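\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\osc}{osc}

\title{\bf \Large On RNA Velocity Random Walks with Noisy Velocities:\\ Transition Times and a Sharp Trapping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean first hitting time of the velocity-induced random walk has been proposed as a temporal distance between cells. We study its large-sample limit when the velocities carry independent errors, which may dominate the signal. About $n$ cells are sampled on a flat $d$-dimensional torus. The law of their unit velocities is a perturbation of size $a$ of a symmetric law. The kernel has range $h\ll a$ and covers about $k\ge(\log n)^C$ cells. Two results are proved. (1) For $d=1$, a non-vanishing mean velocity, $h\le a(\log n)^{-C}$ and $ak\to\lambda\in(0,\infty]$, there is a sharp, explicit threshold in $\lambda$. Above it the rescaled hitting time has an explicit limit, which is the true travel time only if $\lambda=\infty$. Below it the rescaled time diverges with an explicit exponent. In the homogeneous model its profile then converges to a stable subordinator, so a uniform lineage appears as a sequence of discrete states. (2) For $d\ge2$ no condition on $ak$ is needed. Streamlines and travel times are recovered if $h=O(a^2)$, or if the sampling density and the noise are homogeneous.
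\end{abstract}

\section{Introduction}

RNA velocity attaches a predicted direction of change to each cell in a single-cell RNA sequencing snapshot \cite{Manno,Bergen}. Most biological conclusions are drawn from a random walk on the cells whose jumps favor these directions. Streamlines, terminal states and fate probabilities are computed from this walk \cite{Bergen,Lange}. Individual velocities are uncertain \cite{Lange,Gayoso}, and the walk is expected to average their errors out.

The mathematical study of the walk began with the continuum limits of Li, Shi, Wu and Zhou \cite{Li1}. Li, Wang, Yang and Zhou \cite{Li2} estimated the finite-sample error of its generator and derived the bandwidth rule $\epsilon=n^{-2/(d+2)}$. They proposed the mean first hitting time as a temporal distance and asked for its large-sample limit, in analogy with \cite{Luxburg,Hashimoto}. Their analysis of the walk takes the velocities to be exact. Yet their uncertainty analysis \cite[Sec.~3.3]{Li2} shows that the velocity of a cell inherits the measurement error of that cell, however many cells are sequenced. Meng and Wang \cite{Meng} study how graph smoothing reduces such errors. Here we ask what the errors do to the walk itself.

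The difficulty is that the errors are frozen. A walker that returns to a cell meets the same wrong direction again, so the process is a non-reversible random walk in a random environment. Let $k$ be the number of cells within the range $h$ of the kernel, and let $a$ be the size of the mean unit velocity. A local average of the velocities is reliable only if $k\gg a^{-2}$. We describe the walk far below this level. The cells form a Poisson sample on a flat torus, the errors are independent and symmetric up to order $a$, and $k$ exceeds a fixed power of $\log n$. The main contributions are as follows.

\begin{itemize}
\item \textbf{Sharp Threshold.} Consider a one-dimensional lineage with positive mean velocity. Suppose that $a/h$ exceeds a power of $\log n$ and that $ak$ has a limit in $(0,\infty]$. We identify an index $\kappa$ proportional to this limit. If $\kappa>1$ along the route, the hitting time converges to the travel time at a speed reduced by the factor $1-1/\kappa$.
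\item \textbf{Spurious Cell States.} In the same setting, if the minimum of $\kappa$ is below $1$, the rescaled hitting time diverges, and we find the exponent. In the homogeneous model the pseudo-time profile converges to a random pure-jump function.
\item \textbf{Averaging in Higher Dimensions.} For $d\ge2$ and $h=o(a)$, streamlines and travel times are recovered even when $ak\to0$. We assume either $h=O(a^2)$, or a homogeneous sampling density and noise law.
\item \textbf{Bandwidth Choice.} For strong isotropic Gaussian errors, a suitable bandwidth recovers physical time down to the detection limit $a\approx n^{-1/2}$, up to logarithmic factors. This holds for $d=1$, and for $d=2$ with uniform sampling.
\end{itemize}

The one-dimensional trapping mechanism is classical. The slowdown and the stable laws are due to Solomon \cite{Solomon} and Kesten, Kozlov and Spitzer \cite{KKS}. See \cite{KT} for Brownian potentials and \cite{DG} for strips of fixed width. Our walk has an unbounded number of neighbors, and no explicit potential is given in advance. The new step is to construct one, accurately enough to compute $\kappa$. For $d\ge2$, the mean local drift of a general random environment need not predict the direction of motion \cite{BSZ}. We borrow from Sznitman \cite{Sznitman} the idea of proving concentration of the mean displacement. The resulting lattice criteria \cite{Sznitman,RS} need a drift larger than a fixed power of the disorder, and for $d=2$ they correspond to a lower bound on $ak$. We remove that need by symmetry and an induction over time scales, in the spirit of \cite{BK,SZ}. Unlike those works, ours concerns finitely many scales and a disorder that tends to zero.

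Section 2 sets up the model. Sections 3 and 4 treat $d=1$ and $d\ge2$, respectively, and Section 5 concludes. The technical proofs are collected in the Appendix.

\section{Random walk construction with noisy velocities}

\subsection{Problem setup}

Cell $i$ has a state $s_i$ in the torus $\R^d/\mathbb Z^d$, where $d$ is fixed. The direction of its estimated velocity is a unit vector $\theta_i$, which we call its arrow. We extend the data periodically to $\R^d$. The Gaussian-cosine scheme of \cite{Li1,Li2} is the Markov chain $(S_t)$ on the cells with transition probabilities
$$
p_{ij}\ \propto\ H\Big(\frac{|s_j-s_i|^2}{\epsilon}\Big)\,g\big(\cos\langle s_j-s_i,\theta_i\rangle\big),\qquad j\ne i .
$$
We write
$$
h=\sqrt\epsilon,\qquad k=nh^d,\qquad \Lambda=\log n,
$$
and assume the following throughout.

\begin{itemize}
\item[(A1)] The pairs $(s_i,\theta_i)$ form a Poisson process with intensity $nq(s)\dd s\,\nu_s(\mathrm d\theta)$. Here $q$ is a fixed positive Lipschitz probability density, and the probability measures $\nu_s$ may depend on $n$.
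\item[(A2)] For some $a=a_n\in(0,1]$ and a fixed Lipschitz vector field $w$, uniformly in $s$,
$$
\|\nu_s-\nu_s^0\|_{\rm TV}\le Ca,\qquad \int\theta\,\nu_s(\mathrm d\theta)=a\,(w(s)+o(1)).
$$
The noise laws $\nu^0_s$ are fixed, invariant under $\theta\mapsto-\theta$, and Lipschitz in $s$ in total variation.
\item[(A3)] $H\ge0$ is $C^1$ and not identically zero, with $H(r)+|H'(r)|\le Ce^{-cr}$. The function $g$ is positive, Lipschitz, non-decreasing and non-constant on $[-1,1]$.
\end{itemize}

For $|\theta|\le1$ put $K(y,\theta)=H(|y|^2)g(\theta\cdot y/|y|)$, with $K(0,\theta)=0$, and
$$
m(\theta)=\int K(y,\theta)\dd y,\qquad K_\theta(y)=K(y,\theta)/m(\theta).
$$
For unit $\theta$ we have $\int yK_\theta(y)\dd y=b\theta$, where $b>0$ is the constant $m_1/m_0$ of \cite{Li2}. One step of the walk should therefore correspond to a time $abh$ of the flow $\Phi_t$ of $\dot s=w(s)$.

For a bounded open set $\Omega$, let $T_i$ be the mean first hitting time, from cell $i$, of the cells outside $\Omega$. Let $t_\Omega(s)$ be the exit time of $\Phi_t(s)$ from $\Omega$. We call the walk \emph{consistent} if the following limits hold in probability with respect to the data.
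\begin{itemize}
\item[(C1)] For all $t_0,\eta>0$, $\ \max_i\PP_i\big(\sup_{t\le t_0}|S_{\lfloor t/(abh)\rfloor}-\Phi_t(s_i)|>\eta\big)\to0$.
\item[(C2)] Suppose that every trajectory started in $\overline\Omega$ leaves $\overline\Omega$. Let $Q\subset\Omega$ be a compact set on which the exit times from $\Omega$ and $\overline\Omega$ agree. Then $\max_{s_i\in Q}|abh\,T_i-t_\Omega(s_i)|\to0$.
\end{itemize}

\begin{remark}[Gaussian errors]\label{rem:gauss}
Let the estimated velocity be proportional to $av(s_i)+\xi_i$, where $v$ is the true Lipschitz velocity field and the $\xi_i\sim N(0,I_d)$ are independent. Suppose $a\to0$. For bounded $f$ we have $\E f(\xi+av)=\E[f(\xi)(1+av\cdot\xi)]+O(a^2)$. Hence {\rm(A2)} holds with $\nu^0$ uniform and $w=(\E|\xi|/d)\,v$. In this case $t_\Omega$ is physical time up to a constant, although the scheme discards the length of each velocity.
\end{remark}

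\subsection{Rescaling and a consistency criterion}

We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le\Lambda^CB$ for large $n$, with an exponent $C$ depending only on $d$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. An event is \emph{overwhelming} if its complement has negligible probability. We always assume $h=o(a)$ and $k\ge\Lambda^{C_*}$, where the large constant $C_*=C_*(d)$ is chosen last.

We use the coordinates $x_i=s_i/h$ and write $z=(x,\theta)$ and $z_i=(x_i,\theta_i)$. The walk $Z_t$, with position $X_t$, can start at any $z$ with $|\theta|\le1$. Its transition operator is
$$
Pf(z)=\frac1{\deg(z)}\sum_iK(x_i-x,\theta)f(z_i),\qquad \deg(z)=\sum_iK(x_i-x,\theta).
$$
If $\deg(z)=0$, the walk stays at $z$.

From now on we multiply $K$ by a radial Lipschitz cutoff equal to $1$ for $|y|\le\Lambda-1$ and to $0$ for $|y|\ge\Lambda$. On the event of Lemma \ref{lem:local}(a), this changes each row of $P$ negligibly, so it does not affect paths of polynomial length. Our proofs bound the truncated mean hitting times by $n^C$. These times therefore solve the untruncated hitting equations up to a negligible error, and by optional stopping they agree with the untruncated times up to a factor $1+o(1)$. The moments of $K_\theta$ also change negligibly.

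Given a symmetric law $\nu^0$, we define a reference walk $\bar P$ by
$$
\bar f(x)=\int f(x,\theta)\nu^0(\mathrm d\theta),\qquad \cK F(z)=\int K_\theta(y-x)F(\mathrm dy),\qquad \bar Pf=\cK\bar f .
$$
Here $F$ is a function or a signed measure. The density $p=\int K_\theta\,\nu^0(\mathrm d\theta)$ is even, and $\bar P\cK F=\cK(p*F)$. Put $\Delta=P-\bar P$ and $\Gamma(z,y)=\Delta\cK\delta_y(z)$. Then
\begin{equation}\label{eq:Gamma}
\Delta\cK F(z)=\int\Gamma(z,y)F(\mathrm dy),\qquad\int\Gamma(z,y)\dd y=0,
\end{equation}
and $\Gamma(z,y)=0$ for $|y-x|>2\Lambda$. The corrected position $Y(z)=\int yK_\theta(y-x)\dd y=x+O(1)$ satisfies $\bar PY=Y$. The local drift and the mean displacement are
\begin{equation}\label{eq:beta}
\beta=PY-Y=\int y\,\Gamma(\cdot,y)\dd y,\qquad D_t=P^tY-Y=\sum_{r<t}P^r\beta .
\end{equation}

\begin{lem}[Local averages]\label{lem:local}
The following hold with overwhelming probability, uniformly in $z$ and $y$.
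\begin{itemize}
\item[(a)] Each unit cube contains at most $Ck$ cells, and $\deg(z)\ge ck$.
\item[(b)] $\beta(z)=ab\,w(hx)+o(a)+\tO(k^{-1/2})$.
\item[(c)] Suppose that within distance $3\Lambda$ of $x$ the intensity is $k'\dd x'\mu_{x'}(\mathrm d\theta)$, with $k'\asymp k$ and $\|\mu_{x'}-\nu^0\|_{\rm TV}\le\alpha=o(1)$. Then
$$
\Big|\frac{\deg(z)}{k'm(\theta)}-1\Big|+|\Gamma(z,y)|\lesssim k^{-1/2}+\alpha .
$$
This part holds for every Poisson process of period $1/h$ with spatial intensity at most $Ck$.
\end{itemize}
\end{lem}

\begin{lem}[Consistency criterion]\label{lem:crit}
Let $N=N_n\ge1$ be integers with $ahN\to0$. Suppose that with overwhelming probability, uniformly in $z$,
$$
D_N(z)=abN\,(w(hx)+o(1)),\qquad \E_z\max_{t\le N}|X_t-x|^2\le CN .
$$
Then the walk is consistent.
\end{lem}

Both lemmas are proved in Appendix \ref{appA}. With $N=1$ they give a constant $C_0=C_0(d)$ such that
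\begin{equation}\label{eq:easy}
\text{the walk is consistent if } a\ge\Lambda^{C_0}k^{-1/2}.
\end{equation}
This is the regime in which one neighborhood contains enough arrows to reveal the direction. The next two sections deal with weaker signals.

\section{Transition time along a one-dimensional lineage}

\subsection{Problem setup}

Let $d=1$, so that $\theta_i=\pm1$ and $\nu^0$ is uniform. Take $\Omega=(s_-,s_+)$ with $0<s_-<s_+<1$, and assume $w>0$ on $[s_-,s_+]$. For fixed $s\in\Omega$, let $T(s)$ be the mean hitting time from the cell nearest to $s$. The true travel time is $\int_s^{s_+}\mathrm dr/w(r)$.

Suppose that $ak\to\lambda\in(0,\infty]$. With $\sigma^2=\int y^2p(y)\dd y$, define
$$
\kappa(r)=\frac{\sigma^2}{b}\,\lambda\,q(r)\,w(r),\qquad \kappa_*=\min_{[s,s_+]}\kappa,\qquad M=\frac ah .
$$

\subsection{The trapping threshold}

\begin{thm}[Sharp threshold]\label{thm:one}
In the setting above, assume that $k$ and $M$ are at least $(\log n)^{C_*}$, where $C_*$ is a sufficiently large absolute constant.
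\begin{itemize}
\item[(i)] If $\kappa_*>1$, then in probability
$$
abh\,T(s)\longrightarrow\int_s^{s_+}\frac{\mathrm dr}{w(r)\,\big(1-1/\kappa(r)\big)} .
$$
The limit is the true travel time if and only if $\lambda=\infty$.
\item[(ii)] If $\kappa_*<1$, then in probability
$$
\frac{\log(abh\,T(s))}{\log M}\longrightarrow\frac1{\kappa_*}-1 .
$$
\item[(iii)] Suppose that $q\equiv1$, that $w$ is constant, and that $\int\theta\dd\nu_s=aw$ and $ak=\lambda$ hold exactly. If $\kappa<1$, then in the sense of finite-dimensional distributions
$$
\big(M^{1-1/\kappa}\,abh\,T(s)\big)_{s\in\Omega}\ \Longrightarrow\ \big(\mathcal S(s_+-s)\big)_{s\in\Omega},
$$
where $\mathcal S$ is a non-zero $\kappa$-stable subordinator.
\end{itemize}
\end{thm}

The main step is an asymptotic formula for $T(s)$ in terms of the data. Define a potential $V$, up to a constant, by summing the arrows:
$$
V(x)-V(y)=\frac{2b}{\sigma^2}\sum_{y<x_i\le x}\frac{\theta_i}{kq(hx_i)} .
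$$
Fix a compact interval $I\subset(0,1)$ that contains $[s_-,s_+]$ in its interior and on which $w>0$. Expanding the Laplace functional of the Poisson process to second order gives, for each fixed real $u$ and uniformly for $y<x$ in $I/h$,
\begin{equation}\label{eq:laplace}
\E e^{-u(V(x)-V(y))}=\exp\Big(-\frac{2ab}{\sigma^2}\int_y^x\Big[u\,w(hx')\Big(1-\frac u{\kappa(hx')}\Big)+o(1)\Big]\dd x'\Big).
\end{equation}
The higher-order terms are $O(k^{-2})=o(a)$ per unit length. Take $u>0$ small and apply Markov's inequality to all pairs of integers. By Lemma \ref{lem:local}(a), $V$ varies by $O(1)$ on unit intervals. So with probability tending to one,
\begin{equation}\label{eq:drop}
V(x)-V(y)\ge ca(x-y)-C\Lambda\qquad\text{for all }y\le x\text{ in }I/h .
\end{equation}

\begin{lem}[Potential formula]\label{lem:pot}
Under the assumptions of Theorem \ref{thm:one}, suppose also that $a\le\Lambda^{C_0}k^{-1/2}$. Then, with probability tending to one,
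$$
T(s)=(1+o(1))\int_{s/h}^{s_+/h}\varphi_V(x)\dd x,\qquad \varphi_V(x)=\frac2{\sigma^2}\int_0^{\Lambda^2/a}e^{V(x-r)-V(x)}\dd r .
$$
\end{lem}

The proof is deferred to Appendix \ref{appB}. At the threshold the local drift has size $k^{-1/2}$ and its mean has size $k^{-1}$. Terms quadratic in the noise are thus as large as the signal, and we have to show that they average out.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Along a subsequence on which $a>\Lambda^{C_0}k^{-1/2}$, we have $\lambda=\infty$ and (i) follows from \eqref{eq:easy}. We may therefore use Lemma \ref{lem:pot}. Note that the range $\Lambda^2/a$ is $o(1/h)$.

(i) By \eqref{eq:laplace} with $u=1$, uniformly for $hx\in[s,s_+]$,
$$
\E[ab\,\varphi_V(x)]=\frac1{w(hx)(1-1/\kappa(hx))}+o(1).
$$
For fixed $A$, the part $r>A/a$ of $ab\,\varphi_V(x)$ has mean at most $Ce^{-cA}$. The part $r\le A/a$ has a bounded second moment, and its values at points more than $A/a$ apart are independent. The variance of its integral against $h\dd x$ is thus at most $C_A/M$. Apply Chebyshev's inequality and let $A\to\infty$.

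(ii) We must show that $\Sigma:=a^2\int_{s/h}^{s_+/h}\varphi_V=M^{1/\kappa_*+o(1)}$. Cut $I/h$ into $O(M)$ blocks of length $1/a$. By \eqref{eq:laplace} and Doob's inequality, the oscillation of $V$ on a block has bounded exponential moments of every order. In particular, its maximum over all blocks is $o(\log M)$ in probability.

Fix $0<u<\kappa_*$. Consider blocks $j'\le j$ that contribute to $\Sigma$. By independence of increments, the supremum of $e^{u(V(y)-V(x))}$ over $y$ in block $j'$ and $x$ in block $j$ has mean at most $Ce^{-c(j-j')}$. Since $t\mapsto t^u$ is subadditive, $\E\Sigma^u\le CM$. Letting $u\uparrow\kappa_*$ gives the upper bound.

For the lower bound fix $0<\gamma<1/\kappa_*$, and let $s_0$ minimize $\kappa$ on $[s,s_+]$. Take a subinterval of $[s,s_+]$ of length $1/\log M$ containing $s_0$. After rescaling, it contains $M^{1-o(1)}$ disjoint stretches of $\lfloor\gamma\sigma^2\log M/(2bw(s_0))\rfloor$ blocks. Let $\Xi$ be the decrease of $V$ across one stretch. By \eqref{eq:laplace},
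$$
\frac{\log\E e^{u\Xi}}{\log M}\longrightarrow\gamma\Big(\frac{u^2}{\kappa_*}-u\Big)\qquad(u\in\R),
$$
uniformly over the stretches. The Legendre transform of the limit equals $\gamma\kappa_*$ at the point $\gamma$. The G\"artner--Ellis theorem gives $\PP(\Xi>\gamma\log M)\ge M^{-\gamma\kappa_*-o(1)}$. As the stretches are independent and $\gamma\kappa_*<1$, one of them has such a decrease with probability tending to one. Integrating over its first and last blocks gives $\Sigma\ge M^{\gamma-o(1)}$.

(iii) Now $V$ is $2b/(\sigma^2k)$ times the difference of two independent homogeneous Poisson processes. A centered unit-rate Poisson process can be coupled to Brownian motion with error $O(\log n)$ on $[0,n]$ \cite{KMT}. Put $t=4b^2(x-\min I/h)/(\sigma^4k)$. Then, uniformly, $V=W_t+\kappa t/2+o(1)$ for a standard Brownian motion $W$. By \eqref{eq:drop}, on $\Omega/h$ the function $a\varphi_V$ is $1+o(1)$ times a constant multiple of
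$$
\zeta_t=\int_0^te^{-(W_t-W_r)-\kappa(t-r)/2}\dd r,\qquad \mathrm d\zeta=\Big(1+\frac{1-\kappa}2\zeta\Big)\mathrm dt-\zeta\dd W .
$$
It suffices to show that $M^{-1/\kappa}\int_0^{Mt}\zeta_r\dd r$ converges to a $\kappa$-stable subordinator. We use the classical time-change argument (cf.\ \cite{KK}).

The scale function $\mathfrak s$ of $\zeta$ has derivative $\zeta^{\kappa-1}e^{2/\zeta}$ and maps $(0,\infty)$ onto $\R$. After its first zero, $\mathfrak s(\zeta_t)$ is a time-changed Brownian motion. Let $L_t^y$ be the local time of this Brownian motion at $y$ when its local time at $0$ reaches $t$. At that moment, the elapsed time of $\zeta$ and the integral of $\zeta$ are $\int f_0(y)L^y_t\dd y$ and $\int f_1(y)L_t^y\dd y$, where
$$
f_j(\mathfrak s(\zeta))=\zeta^{\,j-2\kappa}e^{-4/\zeta}.
$$
The function $f_0$ is integrable, so the elapsed time is asymptotic to $t\int f_0$ by the law of large numbers. The function $f_1$ is integrable at $-\infty$, and $f_1(y)\sim(\kappa y)^{1/\kappa-2}$ at $+\infty$. Brownian scaling gives, jointly in $t$,
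$$
M^{-1/\kappa}\int f_1(y)L^y_{Mt}\dd y\overset{d}{=}\int M^{2-1/\kappa}f_1(My)L^y_t\dd y\longrightarrow\int_0^\infty(\kappa y)^{1/\kappa-2}L_t^y\dd y .
$$
Here we used that $\kappa<1$ and that $L_t^y$ is continuous and compactly supported in $y$. The limit is a subordinator that is self-similar of index $1/\kappa$, hence $\kappa$-stable. It has no fixed jump times, so monotonicity lets us return to the time of $\zeta$.
\end{proof}

\subsection{Algorithmic insight}

Take $H(r)=e^{-r}$ and $g(x)=e^{\gamma x}$ with $\gamma>0$. Then $\sigma^2=1/2$ and $b=\tanh(\gamma)/\sqrt\pi$. The effective number of neighbors, $\sum_je^{-|s_j-s|^2/\epsilon}$, is approximately $k_{\rm eff}=\sqrt\pi\,kq(s)$. Let $\pi_+$ and $\pi_-$ be the probabilities that an arrow points forward and backward. Then
$$
\kappa=\lim\frac{k_{\rm eff}\,(\pi_+-\pi_-)}{2\tanh\gamma}.
$$
Trapping thus sets in when the expected excess of correct over wrong arrows in a neighborhood falls below $2\tanh\gamma$. A sharper velocity kernel raises the threshold.

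In case (iii) the true dynamics is a uniform motion. Nevertheless the limiting pseudo-time changes only by jumps, and their locations are determined by the noise. Gaps in the hitting times are therefore not, by themselves, evidence of distinct cell states.

\section{Transition time in higher dimensions}

\subsection{Problem setup}

Let $G$ be the occupation density of the walk over $N$ steps. A cell at $y$ should change $D_N$ by about $G(y)/k$, so $D_N$ should have variance about $k^{-1}\int G^2$. For $d=1$ this is $N^{3/2}/k$, which overtakes the diffusive scale $N$ at $N\approx k^2$. For $d\ge2$ it is at most $N/k$, which never does. To turn this into a proof we need bounds on the occupation density of the disordered walk, and these depend in turn on the smallness of $D_N$.

\subsection{Consistency and algorithmic insight}

\begin{thm}[No threshold for $d\ge2$]\label{thm:two}
Let $d\ge2$ and assume {\rm(A1)--(A3)}, $h=o(a)$ and $k\ge(\log n)^{C_*}$, where $C_*$ is sufficiently large and depends only on $d$. Assume also that either $h=O(a^2)$, or $q$ and $\nu_s^0$ do not depend on $s$. Then the walk is consistent.
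\end{thm}

The proof is given in Appendix \ref{appC}. Theorem \ref{thm:two} allows $k$ to be a power of $\log n$ while $a$ is a negative power of $n$. The arrows in any one neighborhood are then statistically indistinguishable from pure noise, and the walk still follows the correct streamline at the correct speed.

The two theorems give the following sufficient conditions for recovering travel times, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Range $h=\sqrt\epsilon$ & Weakest signal $a$\\ \hline
$d=1$ & $1/(an)\ll h\ll a$ & $n^{-1/2}$\\
$d\ge2$, constant $q$ and $\nu^0$ & $n^{-1/d}\ll h\ll a$ & $n^{-1/d}$\\
$d\ge2$, general & $n^{-1/d}\ll h\ll a^2$ & $n^{-1/(2d)}$\\ \hline
\end{tabular}
\end{center}
At the bandwidth $\epsilon=n^{-2/(d+2)}$ of \cite{Li2}, the requirement $h=o(a)$ reads $a\gg n^{-1/(d+2)}$. By \eqref{eq:easy}, this is also sufficient up to logarithmic factors. In the first two settings, a smaller bandwidth reaches polynomially weaker signals. In the third, the gain is a much sparser graph.

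In the model of Remark \ref{rem:gauss}, the Kullback--Leibler divergence between the data for $v$ and for $-v$ is $2na^2\int|v|^2q$. If $a=O(n^{-1/2})$, no method can tell them apart with vanishing error. The first row, and the second row with $d=2$, are therefore optimal up to logarithmic factors.

\section{Discussion and conclusion}

Under independent velocity errors, the limit of the mean hitting time depends on the dimension. On a one-dimensional lineage it is governed by the product $ak$, and passes from the true time through a biased time to a trapping regime. In higher dimensions, under the conditions of Theorem \ref{thm:two}, a polylogarithmic number of neighbors suffices.

Several cases are not covered. In one dimension we have not treated $\kappa_*=1$ or $ak\to0$. For $d\ge2$ we expect that the condition $h=O(a^2)$ can be weakened for inhomogeneous data, but we have not proved this. The exponent $C_*$ is not optimized. Our state space is flat and of fixed dimension. Finally, the usual smoothing of counts over neighbors correlates the errors of nearby cells, and the effect of this on the threshold remains to be determined.

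\appendix

\section{Proof of some lemmas}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The bound on the cubes is a Poisson tail estimate. Let $f\lesssim1$ be supported in a spatial ball of radius $\tO(1)$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\frac1k\sum_if(z_i)-\frac1k\,\E\sum_if(z_i)\lesssim k^{-1/2}
\end{equation}
outside an event of probability $e^{-\Lambda^2}$. Apply this with $f(z_i)$ equal to $K(x_i-x,\theta)$ times one of
$$
1,\qquad Y(z_i)-Y(z),\qquad K_{\theta_i}(y-x_i),
$$
for $(z,y)$ in a net of mesh $n^{-8}$. By periodicity the net can be taken of polynomial size. Moving $(z,y)$ to the nearest net point changes a summand by $\tO(n^{-4})$, unless $x_i$ is within $n^{-4}$ of $x$ or $y$. With overwhelming probability no ball of that radius contains more than $\Lambda$ cells. So \eqref{eq:bern} holds uniformly.

The means of the first two normalized sums are $q(hx)m(\theta)+O(h)$ and $q(hx)m(\theta)\,ab\,w(hx)+o(a)+O(h)$. This proves (a) and (b). In (c), replacing $\mu_{x'}$ by $\nu^0$ changes the first and third means by $O(\alpha)$, and their ratio then equals $\bar P\cK\delta_y(z)$.
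\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Put $y_j=hY(Z_{jN})$ and $\delta=abhN$. Given the past, $y_{j+1}-y_j$ has mean $\delta(w(y_j)+o(1))$ and variance at most $Ch^2N$. Over $t_0/\delta$ steps the martingale part has variance $O(h/a)\to0$. By Chebyshev's inequality, the probability that $hX_t$ moves by more than $\eta$ within one of these blocks of $N$ steps is also $O(h/a)$. Doob's and Gronwall's inequalities now give (C1).

In the setting of (C2), compactness gives $t_0,c>0$ such that every trajectory from $\overline\Omega$ reaches distance $c$ from $\Omega$ by time $t_0$. By (C1), the walk leaves $\Omega$ within $t_0/(abh)$ steps with probability at least $1/2$, from every cell. The rescaled exit times therefore have uniform exponential tails. The exit time is a continuous functional of the path at each trajectory started in $Q$. Hence (C1) gives convergence of the means along every convergent sequence of starting points in $Q$, which proves (C2).
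\end{proof}

\section{Proof of Lemma \ref{lem:pot}}\label{appB}

Here $c/k\le a\lesssim k^{-1/2}$. Lemma \ref{lem:local}(c), with $k'=kq(hx)$, gives $\Gamma,\beta\lesssim k^{-1/2}$. All operators below have range $O(\Lambda^2)$. In an estimate at $z$, the norm $\|f\|$ denotes the supremum over a neighborhood of $x$ of radius $O(\Lambda^2)$.

\medskip\noindent\emph{Step 1: the Poisson equation of the reference walk.}
Let $J(y)=2\sigma^{-2}\int(y'-|y|)_+\,p(y')\dd y'$. This is an even probability density, and Taylor's formula gives $p*F-F=\frac{\sigma^2}2J*F''$. There is an even signed measure $\chi$ with
$$
(\delta_0-p)*\chi=\delta_0-J,\qquad|\chi|(\{|y|\ge r\})\le Ce^{-cr}\quad(r\ge0).
$$
Indeed, its Fourier transform is
$$
\hat\chi=(1-\hat J)(1+\hat p)+\frac{(1-\hat J)\,\hat p^{\,2}}{1-\hat p}.
$$
In a fixed thin strip around the real axis we have $|1-\hat p(\xi)|\ge c\min(1,|\xi|^2)$ and $|1-\hat J(\xi)|\le C\min(1,|\xi|^2)$. Also $|\hat p(\xi)|\le C/(1+|\xi|)$, because $p$ has bounded variation with Gaussian tails. The last term is therefore analytic and $O((1+|\xi|)^{-2})$ in the strip, and shifting the contour gives the decay. We truncate $\chi$ to $[-\Lambda^2,\Lambda^2]$.

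Given $f$ on $\R\times\{\pm1\}$, take $F$ with $F''=-2\bar f/\sigma^2$ and set
\begin{equation}\label{eq:Psi}
\Psi=f+\cK(F+\chi*\bar f).
\end{equation}
Then
$$
(I-\bar P)\Psi=f+\cK\big(J*\bar f+(\delta_0-p)*\chi*\bar f-\bar f\big)=f,
$$
up to a negligible multiple of $\|f\|$, which we suppress. By \eqref{eq:Gamma}, \eqref{eq:beta} and Taylor's formula,
\begin{equation}\label{eq:IP}
(I-P)\Psi=f-\cT f-\beta F',
\end{equation}
where
$$
\cT f(z)=\Delta f(z)+\int\Gamma(z,y)\Big[\chi*\bar f(y)-\frac2{\sigma^2}\int_x^y(y-y')\bar f(y')\dd y'\Big]\dd y .
$$

\medskip\noindent\emph{Step 2: bounds on $\cT$.}
Clearly $\cT f\lesssim\|f\|$ and $(\cT-\Delta)f\lesssim k^{-1/2}\|f\|$. Up to an error $\tO(k^{-1/2})\|f\|$, the function $Pf$ is $\cK$ applied to the measure $\sum_if(z_i)\delta_{x_i}/(kq(hx_i))$. Also $\bar Pf=\cK\bar f$. So \eqref{eq:Gamma} gives $\Delta^2f\lesssim k^{-1/2}\|f\|$, and hence
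\begin{equation}\label{eq:T2}
\cT^2f\lesssim k^{-1/2}\|f\|,\qquad\cT1\lesssim k^{-1/2}.
\end{equation}
We also claim that for all Lipschitz functions $\psi(x)$,
\begin{equation}\label{eq:Tbeta}
\cT(\beta\psi)\lesssim k^{-2/3}(\|\psi\|+\|\psi'\|).
\end{equation}
Partition the line into intervals of a common length $\ell\asymp k^{-2/3}$. With overwhelming probability each of them contains $\frac12kq\ell\,(1+\tO(k^{-1/6}))$ cells of each sign, where $q$ is the local density. For fixed $\theta$, the function $\beta$ has slope $\tO(1)$ between cells and jumps $\tO(1/k)$ at cells. So it oscillates by $\tO(k^{-2/3})$ on each interval.

Normalize $\|\psi\|+\|\psi'\|=1$, and compare the sum $P(\beta\psi)(z)$ with the integral $\bar P(\beta\psi)(z)$ interval by interval. The oscillations contribute $\tO(k^{-2/3})$. The errors in the counts and in $\deg(z)$ contribute $\tO(k^{-1/6}k^{-1/2})$. The interval containing $x$, on which the kernel jumps, contributes $\tO(k^{-7/6})$. Finally $(\cT-\Delta)(\beta\psi)\lesssim1/k$. This proves \eqref{eq:Tbeta}.

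Set
$$
\beta_*=\beta+\cT\beta+\cT^2\beta+\cT^3\beta,\qquad B=\overline{\beta_*}.
$$
Then $\beta_*-\beta\lesssim k^{-2/3}$, so \eqref{eq:Tbeta} also holds for $\beta_*$. By \eqref{eq:T2}, $\ \cT\beta_*-\beta_*+\beta=\cT^4\beta\lesssim k^{-3/2}$.

\medskip\noindent\emph{Step 3: sub- and supersolutions.}
Let $\iota\in\{0,1\}$ and $\eta=\pm a\Lambda^{-3}$. Let $\varphi\ge0$ solve
\begin{equation}\label{eq:ode}
\frac{\sigma^2}2\varphi'=\iota-(B+\eta)\varphi .
\end{equation}
Use \eqref{eq:Psi} with $f=\iota-(\beta_*+\eta)\varphi$ and $F'=-\varphi$. Rearranging \eqref{eq:IP} gives
$$
(I-P)\Psi=\iota-\eta\varphi+\big[\cT(\beta_*\varphi)-\varphi\,\cT\beta_*\big]+\varphi\,\cT^4\beta-\iota\,\cT1+\eta\,\cT\varphi .
$$
By \eqref{eq:ode}, the function $\psi=\varphi-\varphi(x)$ satisfies $\|\psi\|+\|\psi'\|\lesssim\iota+k^{-1/2}\varphi(x)$. The bracket equals $\cT(\beta_*\psi)$, so it is $\tO(k^{-2/3}\iota+k^{-7/6}\varphi)$. Also $\cT\varphi=\cT\psi+\varphi\,\cT1\lesssim\iota+k^{-1/2}\varphi$. Since $k^{-7/6}\le Cak^{-1/6}$ and $C_*$ is large, we obtain
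\begin{equation}\label{eq:subsuper}
(I-P)\Psi=(1+o(1))\,\iota-(1+o(1))\,\eta\varphi,\qquad\Psi-F\lesssim\iota+\varphi .
\end{equation}

\medskip\noindent\emph{Step 4: the potential.}
Let $U$ be a primitive of $2(B+\eta)/\sigma^2$. We claim that with overwhelming probability, uniformly for $y<x$ in $I/h$,
\begin{equation}\label{eq:UV}
U(x)-U(y)=V(x)-V(y)+O(a\Lambda^{-3})(x-y)+o(1).
\end{equation}
Write $B=B_1+B_2$, where
$$
B_1(x)=\frac1{kq(hx)}\sum_i\big[b\theta_i\,p(x_i-x)+p_1(x_i-x)\big],\qquad p_1(y)=\frac12\sum_{\theta=\pm1}K_\theta(y)(y-b\theta).
$$
Thus $B_1$ is $\bar\beta$ with $\deg(z)$ replaced by $kq(hx)m(\theta)$. Hence $B_2\lesssim k^{-2/3}$.

Replacing $q(hx)$ by $q(hx_i)$ changes $B_1$ by $\tO(h)=o(a\Lambda^{-3})$. As $\int p_1=0$, the primitive in $x$ of the $i$th bracket is $b\theta_i\mathbf 1_{\{x_i\le x\}}$ plus a bounded function of $(x_i-x,\theta_i)$ supported in $|x_i-x|\le\Lambda$. By the argument for \eqref{eq:bern}, the weighted sum of these local functions is a constant independent of $x$, plus $\tO(k^{-1/2})$. So $B_1$ accounts for $V$ in \eqref{eq:UV}.

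Redefine $B_2(x)$ to be zero wherever it violates the bound $\Lambda^Ck^{-2/3}$. With overwhelming probability this changes nothing. Now $B_2(x)$ is a bounded function of the cells within distance $\tO(1)$ of $x$. It changes sign under the reflection $(x_i,\theta_i)\mapsto(2x-x_i,-\theta_i)$, because $\beta$ and $B_1$ do and $\cT$ commutes with the reflection. It therefore has mean zero under the Poisson law with constant intensity $kq(hx)$ and fair signs. On this window the true intensity differs from that one by a factor $1+\tO(a)$. The Hellinger distance between the two laws is thus $\tO(a\sqrt k)$, which gives $\E B_2(x)\lesssim ak^{-1/6}$.

Split the unit intervals into $\tO(1)$ families on which the integrals of $B_2$ are independent. Hoeffding's inequality gives, with overwhelming probability and with $r=x-y$,
$$
\int_y^xB_2\lesssim ak^{-1/6}r+k^{-2/3}(1+\sqrt r)\lesssim ak^{-1/6}r+k^{-1/6}.
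$$
The last step uses $k^{-2/3}\sqrt r\le ak^{-1/6}r+k^{-7/6}/a$. This proves \eqref{eq:UV}. In particular \eqref{eq:drop} also holds for $U$.

\medskip\noindent\emph{Step 5: optional stopping.}
Let $x_0=s/h+O(1)$ be the starting position. First take $\iota=0$, $\eta<0$, $\varphi=e^{-U}$ and $F(x)=\int_x^{\max I/h}\varphi$. Since $U'\lesssim k^{-1/2}$ and $h\lesssim k^{-1/2}$, we have $\varphi\lesssim k^{-1/2}F$ within distance $\Lambda$ of $\Omega/h$. By \eqref{eq:subsuper}, $\Psi=(1+o(1))F$ is positive and superharmonic there. The probability of leaving through $s_-$ is thus at most
$$
2F(x_0)/F(s_-/h)\le n^Ce^{-cM},
$$
by \eqref{eq:drop}. This is negligible.

Next take $\iota=1$, either sign of $\eta$, and
$$
\varphi(x)=\frac2{\sigma^2}\int_{\min I/h}^xe^{U(y)-U(x)}\dd y,\qquad F(x)=\int_x^{s_+/h}\varphi .
$$
By \eqref{eq:drop}, $c\le\varphi\le n^C$ near $\Omega/h$, and the part $x-y>\Lambda^2/a$ of the integral is negligible. So \eqref{eq:UV} gives $\varphi=(1+o(1))\varphi_V$ there.

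Let $x\in[x_0,s_+/h]$. By \eqref{eq:ode}, $\varphi\ge\varphi(x)/2-\tO(k^{1/4})$ within distance $k^{1/4}$ of $x$. Also $k^{1/2}\lesssim1/h\le CF(x_0)$. Together these give $1+\varphi(x)\lesssim k^{-1/4}F(x_0)$. By \eqref{eq:subsuper}, $\Psi$ is then $(1+o(1))F(x_0)$ at the start, $o(F(x_0))$ at exits through $s_+$, and $O(n^C)$ at every cell that the stopped walk can visit.

For $\eta<0$ we have $(I-P)\Psi\ge1-o(1)$. Optional stopping bounds all mean hitting times by $n^C$ and gives $T(s)\le(1+o(1))F(x_0)$. For $\eta>0$ we have $(I-P)\Psi\le1+o(1)$, which gives $T(s)\ge(1-o(1))F(x_0)$. In both cases $F(x_0)=(1+o(1))\int_{s/h}^{s_+/h}\varphi_V$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{appC}

Let $\rho=\Lambda^{-C_1}$ with $C_1=C_1(d)$ large, and take $C_*=12C_1$, so that $k\ge\rho^{-12}$. The exponents hidden in $\lesssim$ will not depend on $C_1$. Define
$$
\osc f=\sup_{|x-x'|\le\Lambda}|f(z)-f(z')|,\qquad p_t(z,y)=P^t\cK\delta_y(z),\qquad\bar p_t(z,y)=\bar P^t\cK\delta_y(z).
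$$

Uniformly in $\nu^0$ and $r\ge1$,
\begin{equation}\label{eq:ref}
\|p^{*r}\|_\infty\le Cr^{-d/2},\qquad\|\nabla p^{*r}\|_1\le Cr^{-1/2}.
\end{equation}
To see this, note that $p$ is bounded and that $\nabla p\in L^1$, since $d\ge2$. Write $p=c\psi+(1-c)\tilde p$, where $\psi$ is a fixed smooth compactly supported density with finite Fisher information and $\tilde p$ is a density. Then $p^{*r}$ is a binomial mixture of the densities $\psi^{*j}*\tilde p^{*(r-j)}$, and $j=0$ has exponentially small weight. For $j\ge1$, the local limit theorem gives $\|\psi^{*j}\|_\infty\le Cj^{-d/2}$. The score of a sum is the conditional expectation of the average score of its terms, so $\|\nabla\psi^{*j}\|_1\le Cj^{-1/2}$. This proves \eqref{eq:ref}.

For $0\le N\le n$, let $\cG_N$ be the set of periodic configurations that have at most $2k$ cells in each unit cube and satisfy, everywhere,
$$
\Big|\frac{\deg(z)}{km(\theta)}-1\Big|\le\rho^4,\qquad|\Gamma|\le\rho^4,\qquad|D_t|\le\rho\sqrt t\quad(t\le N).
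$$
The next two lemmas are deterministic.

\begin{lem}[Small displacement implies regularity]\label{lem:reg}
For a configuration in $\cG_N$ and $t\le N$:
\begin{itemize}
\item[(a)] $\osc D_t\lesssim\rho$.
\item[(b)] $\max_{r\le t}|X_r-x|$ has second moment at most $Ct$, and exceeds $\Lambda^3\sqrt t$ with probability at most $e^{-\Lambda^3}$.
\item[(c)] $p_t(z,y)-\bar p_t(z,y)\lesssim\rho\,(t+1)^{-d/2}$.
\end{itemize}
\end{lem}

\begin{proof}
We prove by induction on $t\le N$ that for all bounded $f$,
\begin{equation}\label{eq:grad}
\osc P^tf\le\Lambda^2(t+1)^{-1/2}\|f\|_\infty .
\end{equation}
This is clear for $t=0$. Assume it at all times less than $t$. For $1\le\ell\le t$ we have
$$
D_\ell=\beta+\sum_{j\ge0:\,2^j<\ell}P^{2^j}D_{\min(2^j,\ell-2^j)}.
$$
Each term has oscillation at most $\Lambda^2\rho$, so (a) holds up to time $t$.

\emph{One block.} For $\ell\le t$ and $F\in C^2$, we claim that
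\begin{equation}\label{eq:block}
(P^\ell-\bar P^\ell)\cK F\lesssim\rho\big(\sqrt\ell\,\|\nabla F\|_\infty+\ell\,\|\nabla^2F\|_\infty\big).
\end{equation}
Put $F_j=p^{*j}*F$ and $\Psi_j(z)=\cK F_j(x+D_j(z),\theta)$. Fix $z$ and $j<\ell$. Let $\tilde F=F_j(\cdot+D_{j+1}(z))$ and $e(z')=D_j(z')-D_{j+1}(z)$. Since $D_{j+1}=\beta+PD_j$, we have $Pe(z)=-\beta(z)$, and $e\lesssim\rho$ at the neighbors of $z$. Taylor's formula and \eqref{eq:Gamma} give, for such neighbors $z'$,
\begin{align*}
\Psi_j(z')&=\cK\tilde F(z')+e(z')\cdot\nabla\tilde F(x)+\tO(\rho)\|\nabla^2F\|_\infty,\\
P\cK\tilde F(z)&=\Psi_{j+1}(z)+\beta(z)\cdot\nabla\tilde F(x)+\tO(\rho^4)\|\nabla^2F\|_\infty .
\end{align*}
The first-order terms cancel, so $P\Psi_j-\Psi_{j+1}\lesssim\rho\|\nabla^2F\|_\infty$. Summing over $j$ and using $|\Psi_\ell-\cK F_\ell|\le\rho\sqrt\ell\,\|\nabla F\|_\infty$ proves \eqref{eq:block}.

\emph{Dyadic decomposition.} Let $F$ be a signed measure with variation at most $2$ on each unit cube, and put $F_r=p^{*r}*F$. Set $A_r=1$ in general, and $A_r=(r+1)^{-d/2}$ if $F=\delta_y$. Splitting $p^{*r}$ into three factors and using \eqref{eq:ref}, we get $\|\nabla^iF_r\|_\infty\le CA_rr^{-i/2}$ for $r\ge3$ and $i\le2$.

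For $t'\le t$ choose $0=r_0<\dots<r_J=t'$, with $J=O(\Lambda)$, such that
$$
\ell_j:=r_{j+1}-r_j\le\min(r_j,t_j)+1,\qquad t_j:=t'-r_{j+1},
$$
and $\ell_j=1$ whenever $r_j<3$. A dyadic subdivision from both ends does this. Note that $\max(r_j,t_j)+1\ge(t'+1)/3$. Telescoping gives
\begin{equation}\label{eq:tele}
P^{t'}\cK F-\cK F_{t'}=\sum_jP^{t_j}e_j,\qquad e_j:=(P^{\ell_j}-\bar P^{\ell_j})\cK F_{r_j}\lesssim\rho A_{r_j}\sqrt{\frac{\ell_j}{r_j+1}} .
\end{equation}
The bound follows from \eqref{eq:block} if $r_j\ge3$, and from \eqref{eq:Gamma} otherwise.

Now let $\|f\|_\infty\le1$ and $F=k^{-1}\sum_if(z_i)\delta_{x_i}$, so that $|Pf-\cK F|\le\rho^4$. Apply \eqref{eq:tele} with $t'=t-1$, and use the induction hypothesis for $P^{t-1}$ and each $P^{t_j}$. We get
$$
\osc P^tf\le\big(\Lambda^2\rho^4+C\Lambda+\tO(\rho)\big)\,t^{-1/2}\le\Lambda^2(t+1)^{-1/2}.
$$
This proves \eqref{eq:grad} and (a).

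(b) The process $Y(Z_r)+D_{t-r}(Z_r)$, $r\le t$, is a martingale that stays within $C+\rho\sqrt t$ of $X_r$. By (a), its increments are $O(\Lambda)$. They have bounded conditional second moments, by the bound on the cubes and the decay of $K$. Doob's and Azuma's inequalities give (b). The same bounds hold for $\bar P$.

(c) We use induction on $t$, the case $t=0$ being trivial. By \eqref{eq:ref} and the induction hypothesis, $p_r\le C(r+1)^{-d/2}$ for $r<t$, with $C$ depending only on the constant in \eqref{eq:ref} and on $\sup K_\theta$. Since $K_\theta$ is a probability density supported in $|y|\le\Lambda$, the probability that $X_r$ lies in a given ball of radius $R$ is at most $C(R+\Lambda)^d(r+1)^{-d/2}$.

Apply \eqref{eq:tele} with $F=\delta_y$ and $t'=t$. By (b), $e_j$ is negligible outside a ball of radius $C\Lambda^3\sqrt{r_j+1}$ around $y$. Hence
$$
P^{t_j}e_j\lesssim\rho\,(r_j+1)^{-d/2}\min\Big\{1,\Big(\frac{r_j+1}{t_j+1}\Big)^{d/2}\Big\}\lesssim\rho\,(t+1)^{-d/2}.
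$$
Summing over $j$ proves (c).
\end{proof}

In the next lemma, cells are counted and integrals are taken over one period. Let $G(y)$ be the periodization of $\sum_{t<N}\bar p_t(z_0,y)$, so that $\int G=N$.

\begin{lem}[Influence of the cells]\label{lem:infl}
Fix $z_0$ and $1\le N\le n$ with $10\Lambda^3\sqrt N<1/h$. There is a deterministic function $W\ge0$ with
$$
W\lesssim1,\qquad\int W\lesssim N,\qquad\int W^2\lesssim N
$$
and the following property. For $\omega,\omega'\in\cG_{N-1}$, the difference $D_N^{\omega'}(z_0)-D_N^\omega(z_0)$ is a sum of one term for each cell that belongs to exactly one of the two configurations. The term of a cell at $y$ has norm at most $W(y)/k$. If a cell $(y,\vartheta)$ of $\omega$ is replaced by $(y,\vartheta')$ in $\omega'$, their two terms add up to
$$
k^{-1}\big[\,b\,G(y)(\vartheta'-\vartheta)+O(\rho W(y))\big].
$$
\end{lem}

\begin{proof}
Primes refer to $\omega'$. Put $u_t=P^tY=Y+D_t$. Then
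$$
D_N'-D_N=\sum_{t<N}P'^{\,t}(P'-P)u_{N-1-t},
$$
and for any $u$, writing $z'=(y,\vartheta)$ and summing over all periodic copies,
$$
(P'-P)u(z)=\frac1{\deg'(z)}\int K(y-x,\theta)\,[u(z')-Pu(z)]\,(\omega'-\omega)(\mathrm dz').
$$
This defines the terms. We have $K(y-x,\theta)/\deg'(z)=(1+O(\rho^4))\,k^{-1}\cK\delta_y(z)$. By Lemma \ref{lem:reg}(a) the bracket is $O(\Lambda)$, and
$$
u_t(y,\vartheta')-u_t(y,\vartheta)=b(\vartheta'-\vartheta)+\tO(\rho).
$$
It remains to control $\sum_{t<N}p'_t(z_0,y)$ and its difference from $G$. By Lemma \ref{lem:reg}(b), $p'_t$ and $\bar p_t$ are $O(e^{-\Lambda^3})$ unless $|y-x_0|\le2\Lambda^3\sqrt{t+1}$. Sum Lemma \ref{lem:reg}(c) and \eqref{eq:ref} over the remaining $t$. The assertions follow with
$$
W(y)=\Lambda^C(1+|y-x_0|)^{2-d}\,\mathbf 1_{\{|y-x_0|\le2\Lambda^3\sqrt N\}}+e^{-\Lambda^2}.
$$
The bound $\int W^2\lesssim N$ holds because $d\ge2$.
\end{proof}

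We will use Wu's inequality \cite[Prop.~3.1]{Wu}. Let $F$ be a bounded functional of a Poisson process with intensity $\mu$. Suppose that adding a point $z$ changes $F$ by at most $c(z)$, where $c\le c_\infty$ and $\int c^2\dd\mu\le v$. Then
\begin{equation}\label{eq:wu}
\PP(|F-\E F|>r)\le2\exp\Big(-\frac r{2c_\infty}\log\Big(1+\frac{c_\infty r}v\Big)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
If $a>\rho^5$, then \eqref{eq:easy} applies. Passing to subsequences, we may assume $a\le\rho^5$. Put $N_*=\lfloor\rho^4/a^2\rfloor$. Then $\rho^{-6}/2\le N_*\le n$ and $h\Lambda^3\sqrt{N_*}\to0$.

\emph{Step 1: localization.} Fix a center $x_*$. Take $\nu^0=\nu^0_{hx_*}$ and replace $k$ by $kq(hx_*)$, which changes it by a bounded factor. Let $\omega$ be a periodic Poisson process with intensity $k\dd y\,\nu^0(\mathrm d\theta)$. Let $\omega'$ agree with the data in the window $|y-x_*|\le4\Lambda^3\sqrt{N_*}$ and have the intensity of $\omega$ in the rest of the period. Write its intensity as $k\dd y\,\mu_y(\mathrm d\theta)$, and let $|\mu_y|$ be the total mass of $\mu_y$. If $h=O(a^2)$, then $h\sqrt{N_*}\le C\rho^2a$. So under either hypothesis of the theorem,
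$$
\|\mu_y-\nu^0\|_{\rm TV}\le Ca,\qquad|\mu_y|-1\lesssim\rho^2a .
$$

By Lemma \ref{lem:local}(c) and Poisson tail bounds, both configurations lie in $\cG_0$ outside an event of negligible probability $\pi_n$. We show by induction on $N\le N_*$ that both lie in $\cG_N$ outside an event of probability $\pi_n+Ne^{-\Lambda^2}$. For $N\le\rho^{-4}$ this is immediate, because $D_N\lesssim N\rho^4\le\rho^2\sqrt N$. Let $N>\rho^{-4}$, assume the claim for $N-1$, and fix $z_0=(x_0,0)$.

\emph{Step 2: the mean.} The reflection $(y,\theta)\mapsto(2x_0-y,-\theta)$ preserves the law of $\omega$, so $\E D_N^\omega(z_0)=0$. Couple $\omega$ and $\omega'$ so that they share positions with intensity $k\min(1,|\mu_y|)$, and couple the arrows at shared positions maximally. Unshared positions then have intensity $\tO(k\rho^2a)$. Shared positions with different arrows have intensity $O(ka)$. Take expectations in Lemma \ref{lem:infl}. The exceptional event contributes negligibly, because all the sums involved have polynomially bounded second moments. We get
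\begin{equation}\label{eq:mean}
\E D_N^{\omega'}(z_0)=b\int G(y)\int\theta\,\mu_y(\mathrm d\theta)\dd y+\tO(\rho aN)=O(aN).
\end{equation}

\emph{Step 3: concentration.} By Lemma \ref{lem:infl}, each coordinate of $D_N(z_0)$ is $1$-Lipschitz on $\cG_{N-1}$ for the distance $k^{-1}\int W\dd|\omega-\omega'|$. Following the idea of \cite{Combes}, extend it to all configurations by McShane's infimum formula, and truncate the extension at the a priori bound $\pm C\Lambda N$. The result is universally measurable and $1$-Lipschitz. Its mean differs negligibly from that of the original coordinate. Apply \eqref{eq:wu} with $c_\infty=\Lambda^C/k$, $v=\Lambda^CN/k$ and $r=\Lambda^2\sqrt v$. On $\cG_{N-1}$, outside an event of probability $e^{-\Lambda^3}$, both configurations satisfy
\begin{equation}\label{eq:conc}
D_N(z_0)-\E D_N(z_0)\lesssim\sqrt{N/k}\lesssim\rho^6\sqrt N .
\end{equation}
Since $aN\le\rho^2\sqrt N$, it follows that $D_N(z_0)\lesssim\rho^2\sqrt N$.

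Take a union bound over the $O(n)$ integer points $x_0$ of one period. From $D_N=\beta+PD_{N-1}$ and Lemma \ref{lem:reg}(a) we have $\osc D_N\le1\le\rho^2\sqrt N$. Hence $|D_N|\le\rho\sqrt N$ everywhere. This closes the induction.

\emph{Step 4: conclusion.} Take $N=N_*$ and $x_0=x_*$. All but a negligible part of the mass of $G$ lies in the window, where $\int\theta\dd\mu_y=a(w(hx_*)+o(1))$. Moreover $aN_*\asymp\rho^2\sqrt{N_*}\to\infty$. So \eqref{eq:mean} and \eqref{eq:conc} give, with overwhelming probability,
$$
D_{N_*}^{\omega'}(z)=abN_*\,(w(hx)+o(1))\qquad\text{for }|x-x_*|\le\Lambda .
$$
By Lemma \ref{lem:reg}(b), the walk from such a $z$ uses only cells of the window during its first $N_*$ steps, except with negligible probability. This estimate and the second-moment bound of Lemma \ref{lem:reg}(b) therefore hold for the original data. A union bound over $O(n)$ centers $x_*$ verifies the hypotheses of Lemma \ref{lem:crit}, since $ahN_*\le h/a\to0$.
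\end{proof}

\end{document}
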